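\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Global convergence of a damped method of\\ successive linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence results for a damped version of Ruhe's method of successive linear problems for nonlinear eigenvalue problems $M(\lambda)v=0$. The step is multiplied by a factor $h$, and the eigenvalue of the linear problem is followed by continuation. For every $n\times n$ matrix polynomial with nonsingular leading coefficient, the iteration started at a random point of a large annulus converges to an eigenvalue with probability at least $1-Cn^2h$. The constant is absolute, so the bound is independent of the degree, the eigenvalue gaps and the conditioning. If the eigenvalues are semisimple, the limit is almost uniformly distributed over them. For holomorphic $M=\sum_jf_jA_j$ with semisimple eigenvalues, we determine a weighted measure of the basin of each eigenvalue, up to an error $O(h)$ that is uniform in the matrices $A_j$. The proofs rest on an almost invariant area on a Riemann surface. For semisimple eigenvalues and $h$ small depending on $M$, a nearest-eigenvalue rule can replace continuation. The usual choice of the smallest correction can fail for all small $h$.
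\end{abstract}

\section{Introduction}

Damping is a standard way to enlarge the region in which a Newton-type method converges. It is usually justified by a merit function that decreases along sufficiently short steps. This paper concerns a classical method for which the natural merit function is not even single-valued. We show that damping works nevertheless, because the iteration almost preserves an area.

We consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{eq:nep}
M(\lambda)v=0,\qquad v\ne0,
\end{equation}
where $M:\Omega\to\CC^{n\times n}$ is holomorphic on a domain $\Omega$ and $\det M\not\equiv0$. Given an approximation $\mu_k$, we solve a linear eigenvalue problem for a correction $\theta_k$ and update:
\begin{equation}\label{eq:mslp}
\bigl(M(\mu_k)+\theta_kM'(\mu_k)\bigr)x_{k+1}=0,\qquad \mu_{k+1}=\mu_k+h\theta_k .
\end{equation}
For $h=1$ this is Ruhe's method of successive linear problems \cite{Ruhe}. Jarlebring, Koskela and Mele \cite{JKM} discovered that it is an implicit quasi-Newton method, which they call QN4. The damped method belongs to the same family. With the normalization $c^Hx_{k+1}=1$, equation \eqref{eq:mslp} reads
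\[
\begin{bmatrix}M(\mu_k)&h^{-1}M'(\mu_k)x_{k+1}\\ c^H&0\end{bmatrix}
\begin{bmatrix}x_{k+1}-x_k\\ \mu_{k+1}-\mu_k\end{bmatrix}
=-\begin{bmatrix}M(\mu_k)x_k\\ c^Hx_k-1\end{bmatrix}.
\]
The analysis in \cite{JKM} is local, and enlarging the basins of convergence is proposed there as a further use of the quasi-Newton viewpoint. We take up this question.

The linear problem in \eqref{eq:mslp} offers up to $n$ corrections. Unless stated otherwise, we obtain $\theta_{k+1}$ by following $\theta_k$ along the segment from $\mu_k$ to $\mu_{k+1}$. Our results, none of which assumes symmetry, are the following.
\begin{itemize}
\item For every matrix polynomial of degree $d$ with nonsingular leading coefficient, a random start in a large annulus leads to an eigenvalue with probability at least $1-Cn^2h$, where $C$ is absolute. Defective eigenvalues are allowed (Section~\ref{sec:poly}).
\item If its eigenvalues are semisimple, the limit is almost uniformly distributed over the $nd$ eigenvalues. With $h$ depending only on $n$ and $d$, all of them are found with high probability from $O(nd\log(2nd))$ starts. We also bound the number of steps (Section~\ref{sec:poly}).
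\item For $M=\sum_jf_jA_j$ with semisimple eigenvalues, the basins satisfy a refinement of the argument principle, with an error $O(h)$ that is uniform in the matrices $A_j$. In particular, every eigenvalue enclosed by the starting annulus is reached from it when $h$ is small (Section~\ref{sec:holo}).
\item For a fixed problem with semisimple eigenvalues and $h\to0$, one may instead take the correction nearest to the previous one. For the polynomials above, and a generic complex direction of the damping, almost every start then converges. This is false if the smallest correction is taken (Section~\ref{sec:rule}).
\end{itemize}

The convergence results known to us for Ruhe's method on non-Hermitian problems are local \cite{Ruhe,Jar,SX,JKM}; see also the survey \cite{GT}. So is the recent analysis of iterative contour integral methods in \cite{KLRSS}. Global results for related iterations are available for Hermitian problems with a variational characterization \cite{Voss,EK}. There are of course other global approaches to \eqref{eq:nep}, such as linearization, contour integrals \cite{Beyn}, homotopies \cite{CLS} and scalar root finding for $\det M$. We do not claim a lower cost than these.

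The closest earlier work concerns $n=1$, where \eqref{eq:mslp} is the relaxed Newton method. Smale \cite{Smale} analyzed it for random polynomials, and the limit $h\to0$ is studied in \cite{FS,Meier}. Hubbard, Schleicher and Sutherland \cite{HSS} proved that the undamped method reaches every root of every normalized polynomial from a universal set of distant points. Random starts are treated in \cite{BLS}. These works use the level sets of the polynomial or the dynamics of a rational map. For $n>1$ neither tool is available, since the iteration is in general a discontinuous map of a Riemann surface. We borrow the spectral curve of a matrix-valued differential from \cite{Hitchin}, the flat geometry of a differential from \cite{Strebel}, and the modified equation of Euler's method from \cite{HLW}. The step count is modeled on Kac's formula for return times.

\section{Reformulation of the method on a Riemann surface}

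We treat two cases in parallel.
\begin{itemize}
\item[(P)] $M(z)=\sum_{j=0}^dz^jA_j$ with $d\ge1$ and $A_d$ nonsingular. We put $\rho=\max_{1\le j\le d}\|A_d^{-1}A_{d-j}\|^{1/j}$.
\item[(H)] $M(z)=\sum_{j=1}^Jf_j(z)A_j$, where the $f_j$ are holomorphic on a domain $\Omega\supset\{|z|\le4\}$ and $\det M\not\equiv0$.
\end{itemize}
Every NEP \eqref{eq:nep} has the form (H) after an affine change of variable. The letter $C$ denotes absolute constants, and $C_f$ denotes constants depending only on $n$ and $f_1,\dots,f_J$. Their values may change from line to line. In Sections~\ref{sec:measure} and~\ref{sec:global} the constants in $O(\cdot)$ are absolute. We assume $0<h\le h_0$, where $h_0$ is a small absolute constant. The algebraic multiplicity of an eigenvalue is $m(\lambda)$, and $m(S)=\sum_{\lambda\in S}m(\lambda)$.

\subsection{The spectral curve}

The corrections at $\mu$ are the roots $\theta$ of
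\[
P(\mu,\theta):=\det\bigl(M(\mu)+\theta M'(\mu)\bigr).
\]
Equivalently, $-1/\theta$ is an eigenvalue of $Y(\mu):=M(\mu)^{-1}M'(\mu)$. Let $\Sigma$ be the Riemann surface of the multivalued function $\theta(\mu)$. It may be disconnected, and a component belonging to a repeated factor of $P$ is repeated. Thus $\mu:\Sigma\to\Omega$ is a branched covering with at most $n$ sheets, and $\theta$ is meromorphic on $\Sigma$. In case (P) we add the points over $\infty$, so that $\Sigma$ is compact with $n$ sheets. Let $\Lambda\subset\Omega$ be the discrete set where a branch is zero or infinite, or where two distinct branches meet. It is finite in case (P).

\begin{algorithm}[Damped successive linear problems with continuation]\label{alg}
The input is $h$ and a radius $R>0$. In case (H) we take $R=1$.
\begin{enumerate}
\item Draw $\mu_0$ with uniform argument and, independently, with $\xi=\log_2(|\mu_0|/R)$ having density $6\xi(1-\xi)$ on $[0,1]$.
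\item Draw $-1/\theta_0$ uniformly from the $n$ eigenvalues of $Y(\mu_0)$.
\item For $k=0,1,\dots$, set $\mu_{k+1}=\mu_k+h\theta_k$, and obtain $\theta_{k+1}$ by analytic continuation of the current branch along $[\mu_k,\mu_{k+1}]$.
\end{enumerate}
The algorithm breaks down if $\theta_0=\infty$, if a segment leaves $\Omega$, or if the branch fails to be holomorphic and nonzero on a segment. Breakdown counts as failure.
\end{algorithm}

On a segment that avoids $\Lambda$, step 3 just follows the eigenvalue continuously. It defines a map $T$ from a subset of $\Sigma$ to $\Sigma$. We put
\begin{equation}\label{eq:defs}
\Delta=h\theta,\qquad \omega=\frac{d\mu}{\Delta},\qquad s=\frac{d\Delta}{d\mu}=\frac{d\theta/\theta}{\omega}.
\end{equation}
The metric $|\omega|$ is flat, with a cone point of angle $2\pi(j+1)$ at a zero of $\omega$ of order $j$. The poles of $\omega$ are infinitely far away. On each sheet the flat area is $d\Ar=|\Delta|^{-2}d^2\mu$, where $d^2\mu$ is Lebesgue measure.

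The map $T$ is one Euler step for $\dot\mu=\Delta$. In the local coordinate $w=\int\omega$ this equation is $\dot w=1$, so its flow preserves $\Ar$.

To relate the starting distribution to $\Ar$, let $g(\mu)=\PP(|\mu_0|>|\mu|)$. Then $g=1$ for $|\mu|\le R$ and $g=0$ for $|\mu|\ge2R$. Moreover $|\nabla g|\le C/R$, and $\nabla g$ has Lipschitz constant $C/R^2$. We regard $g$ as a function on $\Sigma$ and write $\partial_\Delta g$ for its derivative in the direction $\Delta$. If $g=\gamma(\log|\mu|)$, then
\[
\partial_\Delta g\,d\Ar=\gamma'\,\re(\mu/\Delta)\,|\mu|^{-2}d^2\mu ,
\]
while the starting point has density $-\gamma'/(2\pi n|\mu|^2)$ on each sheet. Hence, for measurable $B\subset\Sigma$ for which either side exists,
\begin{equation}\label{eq:start}
\int_B\partial_\Delta g\,d\Ar=\frac{2\pi n}{h}\,\EE\Bigl[-\re\frac{\mu_0}{\theta_0}\;\one_B\Bigr].
\end{equation}

\begin{remark}[The natural merit function is multivalued]
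For $n=1$ we have $\re\int d\mu/\theta=-\log|M|$, which gives the usual descent property. For $n>1$ this integral need not be single-valued. For example, $M(z)=\left[\begin{smallmatrix}1&z\\-2z&-z^2\end{smallmatrix}\right]$ has $P=\mu^2+2\mu\theta+2\theta^2$, and $\re\oint d\mu/\theta=\pm2\pi$ on the unit circle.
\end{remark}

\subsection{The corrections near eigenvalues and near infinity}

At a semisimple eigenvalue $\lambda$, Keldysh's theorem \cite{Beyn,GT} states that $M(z)^{-1}-(z-\lambda)^{-1}VW^H$ is holomorphic near $\lambda$, where $V,W\in\CC^{n\times m(\lambda)}$ and $W^HM'(\lambda)V=I$. So $Y$ has a simple pole at $\lambda$. Its residue $\Pi_\lambda=VW^HM'(\lambda)$ is a projector of rank $m(\lambda)$.

\begin{lemma}[Sinks]\label{lem:sink}
Let $\lambda$ be semisimple. As $\mu\to\lambda$, exactly $m(\lambda)$ branches satisfy $\theta=-(\mu-\lambda)(1+o(1))$. The others are bounded away from zero.
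\end{lemma}
\begin{proof}
We have $(\mu-\lambda)Y(\mu)=\Pi_\lambda+O(|\mu-\lambda|)$, and $\Pi_\lambda$ is diagonalizable. By the Bauer--Fike theorem and continuity, $m(\lambda)$ eigenvalues of this matrix tend to $1$, and the others are $O(|\mu-\lambda|)$.
\end{proof}

The poles $q$ of $\omega$ over $\lambda$ are therefore the points on the first group of branches. We call them \emph{sinks}. Their ramification indices add up to $m(\lambda)$, and comparing residues in \eqref{eq:defs} gives $s(q)=-h$. For small $\varepsilon$, let $U_\lambda(\varepsilon)$ be the union of their punctured neighborhoods $0<|\mu-\lambda|<\varepsilon$. The map $T$ sends this set into itself and multiplies $|\mu-\lambda|$ by at most $1-h/2$.

\begin{lemma}[Behavior at infinity]\label{lem:inf}
In case (P), let $|\mu|\ge4\rho$ and $\mu\neq0$. Then $M(\mu)$ is nonsingular and $\|\mu Y(\mu)-dI\|\le3\rho/|\mu|$. In particular, every branch satisfies $|\mu/\theta+d|\le3\rho/|\mu|$.
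\end{lemma}
\begin{proof}
With $B_j=\mu^{-j}A_d^{-1}A_{d-j}$ we have $\mu Y=dI-(I+\sum_{j\ge1}B_j)^{-1}\sum_{j\ge1}jB_j$. Now use $\|B_j\|\le(\rho/|\mu|)^j$ and sum the two series.
\end{proof}

\section{An almost invariant measure}\label{sec:measure}

We construct a measure $\nu$ that $T$ preserves up to a total error bounded independently of $h$ and of the matrices $A_j$. In each step a mass of about $2\pi/h$ moves toward each simple eigenvalue, so this error is relatively small.

\subsection{Area growth}

In case (P), let $X$ be $\Sigma$ without the poles of $\omega$. In case (H), we keep only the part of this surface over a disc $|\mu|<R_*$, with $R_*\in(3,4)$ chosen below, and $\partial X$ is the part over $|\mu|=R_*$.

We \emph{mark} the following finitely many points of $X$: the zeros of $\omega$, the poles of $s$, and the isolated solutions of $s=\pm1$. In case (P) we also mark one arbitrary point on each component. By \eqref{eq:defs}, at an unmarked point $\theta$ is finite and nonzero, and $\mu$ is a local coordinate. Let $\dist(p)$ be the flat distance from $p$ to the marked points and $\partial X$. We need a number $N$ such that
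\begin{equation}\label{eq:growth}
\Ar\{p\in X:\ |\mu(p)|\le2R,\ \dist(p)\le t\}\le Nt^2\qquad\text{for all }t>0 .
\end{equation}
The distance is attained by a straight segment, since closed bounded subsets of $X\cup\partial X$ are compact. The segments of length at most $t$ from a marked point where $\omega$ has order $j$ cover an area of at most $\pi(j+1)t^2$.

\begin{lemma}\label{lem:growthP}
In case (P), \eqref{eq:growth} holds with $N=Cn^2d$.
\end{lemma}
\begin{proof}
Consider a component defined by an irreducible factor of $P$ of degree $n_i\ge1$ in $\theta$ and $d_i$ in $\mu$. On it, $\mu$ has degree $n_i$ and $\theta$ has degree $d_i$. Lemma~\ref{lem:inf} gives $d_i\ge1$. By the genus formula for curves in $\CC\PP^1\times\CC\PP^1$, the genus is at most $(n_i-1)(d_i-1)$.

By Lemma~\ref{lem:inf}, $\omega$ has at most $n_i$ poles over $\infty$, all simple. Its other poles have total order at most $d_i$. The total order of its zeros is therefore at most
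\[
2(n_i-1)(d_i-1)-2+n_i+d_i\le2n_id_i .
\]
Since $d\theta/\theta$ has at most $2d_i$ poles, all simple, $s$ has degree at most $4n_id_i$. The cone angles at the marked points thus add up to at most $Cn_id_i$. Finally, $\sum n_i=n$ and $\sum d_i\le nd$.
\end{proof}

\begin{lemma}\label{lem:growthH}
In case (H), $R_*$ can be chosen so that \eqref{eq:growth} holds with $N=C_f$. Moreover, there is a set $\Lambda_h\subset\CC$ of at most $C_f$ points such that
\begin{equation}\label{eq:pointwise}
|s|+\frac1{\dist}\le C_f\frac{|\Delta|}{\ell(\mu)}\qquad\text{over }|\mu|\le2,
\end{equation}
where $\ell(\mu)$ is the Euclidean distance from $\mu$ to $\Lambda_h\cup\{|z|=4\}$.
\end{lemma}
\begin{proof}
\emph{Counting.} Let $\mathcal V$ be the space of polynomials of degree at most $2n^2$ in the functions $f_j,f_j',f_j''$. It has finite dimension. By compactness of its unit sphere and Hurwitz's theorem, every nonzero element has at most $C_f$ zeros in $|z|\le4$, with multiplicity. All counts below refer to this disc.

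Let $P_*\in\mathcal V$ be the leading nonzero coefficient of $P$ as a polynomial in $\theta$. Then $P_*\theta$ is holomorphic on $\Sigma$. Hence the poles of $\theta$ lie over at most $C_f$ points, and each zero of $\omega$ has order at most $C_f$. Let $Q$ be one of
\[
\theta-b\quad(b\in\CC),\qquad \partial_\theta^mP,\qquad (h\partial_\mu\pm\partial_\theta)\partial_\theta^{m-1}P\qquad(1\le m\le n).
\]
The polynomial $y\mapsto P_*^n\prod(y-Q(\mu,\theta))$, with the product over all branches, is a resultant and has coefficients in $\mathcal V$. Its lowest nonzero coefficient is $\pm P_*^n\prod Q$, with the product over the branches on which $Q\not\equiv0$. So the isolated zeros of $Q$ on $\Sigma$ lie over at most $C_f$ points.

The first choice of $Q$ shows that a nonconstant branch takes each value at most $C_f$ times. On a component of multiplicity $m$ we have $\partial_\theta^{m-1}P\equiv0$ and $\partial_\theta^mP\not\equiv0$. Where $\theta$ is finite and $\partial_\theta^mP\ne0$, the implicit function theorem shows that $\mu$ is unramified and that the third choice equals $(\pm1-s)\partial_\theta^mP$. Consequently all marked points, ramification points, and zeros and poles of $\theta$ lie over a set $\Lambda_h$ of at most $C_f$ points.

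\emph{Distortion.} On the disc with center $\mu$ and radius $\ell(\mu)$, every branch is holomorphic and nonzero. By the count above, $\log(\theta/\theta(\mu))$ omits two of the values $2\pi ij$ with $1\le j\le C_f$. Schottky's theorem states that a holomorphic function on a disc omitting two given values is bounded on the concentric disc of half the radius, in terms of those values and a bound at the center. Hence
\begin{equation}\label{eq:logder}
|\theta'(\mu)/\theta(\mu)|\le C_f/\ell(\mu).
\end{equation}
This bounds $|s|=|\Delta||\theta'/\theta|$. It also shows that $|\Delta|$ varies by at most a factor $C_f$ on the disc of radius $\ell(\mu)/2$, which lies in $|z|\le3$ if $|\mu|\le2$. A path leaving this disc has flat length at least $\ell(\mu)/(C_f|\Delta|)$. This proves \eqref{eq:pointwise}.

\emph{The boundary.} Choose $R_*$ so that $\ell\ge1/C_f$ on a collar of width $1/C_f$ around $|\mu|=R_*$. Then $\partial X$ consists of at most $n$ closed curves. By \eqref{eq:logder}, $|\Delta|$ is constant up to a factor $C_f$ on the collar of each curve. The total absolute geodesic curvature of a curve is the variation of $\arg(i\mu/\Delta)$ along it, which is at most $C_f$.

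If the curve has flat length $L$, crossing its collar takes flat length at least $L/C_f$. So it lies within distance $t$ of a point over $|\mu|\le2$ only if $L\le C_ft$. In that case its normal segments of length at most $t$ cover an area of at most $Lt+C_ft^2\le C_ft^2$. Adding the contribution of the marked points gives \eqref{eq:growth}.
\end{proof}

\subsection{One step in flat coordinates}

For an unmarked $p\in X$, the straight segments from $p$ define a holomorphic map $E_p:\{|w|<\dist(p)\}\to X$ with $E_p(0)=p$ and $E_p^*\omega=dw$. It need not be injective. We write $s(w)$ for $s(E_p(w))$, and in this subsection primes denote derivatives in $w$. The function $\varphi=\mu\circ E_p$ satisfies
\begin{equation}\label{eq:phi}
\varphi'=\Delta,\qquad \varphi''/\varphi'=s .
\end{equation}

Fix $\delta=1/200$, and let $h_0\le\delta/8$. If $|s(p)|\le\delta$, then $s(w)$ is holomorphic and omits $\pm1$. By Schottky's theorem and the Schwarz lemma, there is an absolute $c_0\in(0,1/2]$ such that, with $r(p):=c_0\dist(p)$,
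\begin{equation}\label{eq:schottky}
|s(p)|\le\delta\quad\Longrightarrow\quad|s(w)-s(0)|\le\delta|w|/r(p)\quad\text{for }|w|\le r(p).
\end{equation}
The function $r$ is $1$-Lipschitz in the flat metric. We call
\[
G=\{p\in X:\ r(p)\ge100,\ |s(p)|\le\delta\}
\]
the good set. Where $T$ is defined, let $a(p)$ be the integral of $\omega$ along the lifted segment from $p$ to $T(p)$, and put
\[
\psi=e^{a'/2}/a,\qquad a'=da/\omega .
\]
The factor $e^{a'/2}$ corresponds to the first correction in the modified equation of Euler's method.

\begin{lemma}[One step]\label{lem:step}
Let $p\in G$ and $r=r(p)$. For $|w|\le r-2$, the map $T$ is defined at $E_p(w)$ and
\[
T(E_p(w))=E_p(w+a(w)),\qquad |a(w)-1|\le1/20,
\]
with $a$ holomorphic. Furthermore,
\begin{equation}\label{eq:psi}
|\psi(p)-1|\le C\max_{|w|\le3}|s(w)|,\qquad
\frac{\psi(T(p))\,(1+a'(p))}{\psi(p)}=1+O(r^{-3}).
\end{equation}
The map $T$ is injective on $G$, and $T(G)\supset\{r\ge200,\ |s|\le\delta/2\}$.
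\end{lemma}
\begin{proof}
For $|u|\le2$, equation \eqref{eq:phi} gives
\[
\Phi(u):=\frac{\varphi(w+u)-\varphi(w)}{\varphi'(w)}=\int_0^u\exp\Bigl(\int_0^ys(w+x)\,dx\Bigr)dy .
\]
Let $\sigma=\max_{|x|\le2}|s(w+x)|$, so that $\sigma\le2\delta$. Then $|\Phi'-1|\le\frac52\sigma$. Hence $\Phi$ is injective, its image contains $[0,1]$, and $t\mapsto E_p(w+\Phi^{-1}(t))$ lifts the segment of the iteration through unmarked points. So $a(w)=\Phi^{-1}(1)$ is holomorphic and $|a(w)-1|\le5\sigma$. Cauchy's estimates give the first part of \eqref{eq:psi}. On $|w|\le r/2$ they also give $|a'|\le1/100$ and $a^{(j)}=O(r^{-j})$ for $j=1,2,3$.

Write $a_j=a^{(j)}(0)$. Taylor's formula yields
\[
a(a_0)=a_0(1+a_1)\bigl(1+\tfrac12a_0a_2+O(r^{-3})\bigr),\qquad
a'(a_0)-a_1=a_0a_2+O(r^{-3}).
\]
The terms $\frac12a_0a_2$ cancel in the quotient in \eqref{eq:psi}, which proves the second part.

Suppose $T(\tilde p)=T(p)$ with $\tilde p\in G$. Going back from $T(p)$ along the straight segment $-a(\tilde p)$ gives $\tilde p=E_p(w)$ with $w=a(p)-a(\tilde p)$. Thus $|w|=|a(0)-a(w)|\le|w|/100$, and $\tilde p=p$.

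Finally, let $r(q)\ge200$ and $|s(q)|\le\delta/2$. In the coordinate of $E_q$, the contraction $w\mapsto-a(w)$ of $|w|\le2$ has a fixed point $w$. Then $T(E_q(w))=q$, and $E_q(w)\in G$ by \eqref{eq:schottky}.
\end{proof}

We shall cut off the measure where $|s|$ is comparable to $\delta$. There the bound $|s\circ T-s|\le C/r$ from \eqref{eq:schottky} is too weak to be integrated. The next lemma improves it, using that $\Sigma$ has at most $n$ sheets.

\begin{lemma}[Thin cylinders]\label{lem:thin}
If $p\in G$ and $|s(p)|\ge\delta/8$, then $|s(T(p))-s(p)|\le C\min(r^{-1},n^2r^{-3})$, where $r=r(p)$.
\end{lemma}
\begin{proof}
By \eqref{eq:schottky} we may assume $r\ge C_1n$, with $C_1$ a large absolute constant. On $|w|\le r/16$ we have $|s(w)-s(0)|\le|s(0)|/2$. Hence $\zeta(w)=\int_0^ws$ is injective there, $|w|\le C|\zeta|$, and the image contains the disc $|\zeta|<\delta r/256$. For large $C_1$ it contains the rectangle $|\re\zeta|\le1$, $|\im\zeta|\le2\pi n+1$.

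Regard $b=1/s$ as a function of $\zeta$. Then $|b|\ge1$ and $db/d\zeta=O(1/r)$. By \eqref{eq:phi} and integration by parts, on the rectangle
\[
\frac{\varphi-\varphi(0)}{\varphi'(0)}=\int_0^\zeta e^ub(u)\,du=(e^\zeta-1)b(\zeta)+O(n/r).
\]
By Rouch\'e's theorem this function vanishes in each disc $|\zeta-2\pi ij|<1$, $0\le j\le n$. We obtain $n+1$ distinct points $w_j=O(n)$ with $\varphi(w_j)=\mu(p)$. At most $n$ points of $\Sigma$ lie over $\mu(p)$, so $E_p(w_j)=E_p(w_l)$ for some $j\ne l$.

Put $\tau=w_l-w_j$. Then $E_p(w+\tau)=E_p(w)$ near $w_j$. By the identity theorem, $s(w+\tau)=s(w)$ for $|w|<r-|\tau|$. Thus $s'$ and $s''$ have mean zero on segments $[w,w+\tau]$, and
\[
\max_{|w|\le2}|s'|\le|\tau|\max_{|w|\le2+|\tau|}|s''|\le|\tau|^2\max_{|w|\le2+2|\tau|}|s'''|\le Cn^2r^{-3}.\qedhere
\]
\end{proof}

\subsection{The balance of mass}

Let $\chi_0$ equal $1$ on $[0,\delta/4]$, vanish on $[\delta/2,\infty)$, and be linear in between. We define
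\[
\chi=\one_{\{r\ge200\}}\,\chi_0(|s|),\qquad d\nu=\chi|\psi|^2\,d\Ar,\qquad d\alpha=(g\circ T-g)\,d\nu .
\]
Both measures are carried by $G$. The measure $\alpha$ is the net mass entering through the starting annulus in one step.

\begin{proposition}[Almost invariance]\label{prop:inv}
Let $F$ be bounded and measurable on $X$, and suppose that it vanishes almost everywhere outside a compact subset of $X\cap\{|\mu|\le2R\}$. Then
\[
\Bigl|\int(F\circ T-F)\,d\nu\Bigr|\le CnN\sup|F| .
\]
\end{proposition}
\begin{proof}
Let $e(r)=\min(1,r^{-1},n^2r^{-3})$. We claim that $|\chi\circ T-\chi|\le Ce(r)$ on $G$. This is trivial if $r\le202$. If $r>202$ and $|s|<\delta/8$, both values are $1$ by \eqref{eq:schottky}. Otherwise it follows from Lemma~\ref{lem:thin}. By \eqref{eq:psi}, the function $D=\bigl((\chi|\psi|^2)\circ T\bigr)|1+a'|^2$ therefore satisfies $\bigl|D-\chi|\psi|^2\bigr|\le Ce(r)$ on $G$.

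By Lemma~\ref{lem:step}, $T$ maps $G$ injectively onto a set containing $\{\chi>0\}$, with Jacobian $|1+a'|^2$. Hence $\int F\,d\nu=\int_G(F\circ T)D\,d\Ar$, and
\[
\Bigl|\int(F\circ T-F)\,d\nu\Bigr|\le C\int_G|F\circ T|\,e(r)\,d\Ar\le C\int_X|F|\,e(r)\,d\Ar .
\]
The last step is the same substitution, with $|r\circ T-r|\le2$. By \eqref{eq:growth} and a dyadic decomposition, the integral of $e(r)$ over $|\mu|\le2R$ is at most
\[
CN\Bigl(\sum_{1\le2^j\le n}2^j+\sum_{2^j>n}n^22^{-j}\Bigr)\le CnN.\qedhere
\]
\end{proof}

For a set $S$ of eigenvalues, let $B_S\subset\Sigma$ be its basin. It consists of the points from which the iteration never breaks down and $\mu_k$ converges to an element of $S$.

\begin{corollary}[Mass entering a basin]\label{cor:balance}
Suppose that the eigenvalues in $|z|\le2R$ are semisimple, and let $S$ be a set of eigenvalues in $|z|<R$. Then
\[
\alpha(B_S)=\frac{2\pi m(S)}h+O\bigl(nN+m(S)\bigr).
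\]
\end{corollary}
\begin{proof}
Let $U=\bigcup_{\lambda\in S}U_\lambda(\varepsilon)$ and $F=g\one_{B_S}-\one_U$. This function vanishes near the sinks over $S$. It also vanishes near the other sinks over $|\mu|\le2R$, whose neighborhoods belong to other basins. So Proposition~\ref{prop:inv} applies. Since $\one_{B_S}\circ T=\one_{B_S}$ on $G$ and $T(U)\subset U$, it gives
\[
\alpha(B_S)=\nu(T^{-1}U\setminus U)+O(nN).
\]
Let $\varepsilon\to0$. The points of $G\cap T^{-1}U$ are within flat distance $2$ of $U$, so they tend to the sinks. There $r\to\infty$ and $s\to-h$, so eventually $\chi=1$ and $\psi=1+O(h)$. By Lemma~\ref{lem:sink}, $G\cap T^{-1}U\setminus U$ is asymptotically the union of the annuli $\varepsilon\le|\mu-\lambda|<\varepsilon/(1-h)$, each covered $m(\lambda)$ times. Its flat area tends to
\[
2\pi m(S)\,h^{-2}|\log(1-h)|=2\pi m(S)\,h^{-1}(1+O(h)).\qedhere
\]
\end{proof}

\section{Global convergence analysis}\label{sec:global}

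\subsection{Polynomial eigenvalue problems}\label{sec:poly}

By \eqref{eq:mslp}, $\|M(\mu_k)x_{k+1}\|=|\theta_k|\,\|M'(\mu_k)x_{k+1}\|$, so $|\theta_k|$ measures the residual. Let $K_\varepsilon$ be the number of indices $k$ with $|\theta_k|>\varepsilon$.

\begin{theorem}[Global convergence and equidistribution]\label{thm:poly}
There are absolute constants $C$ and $h_0>0$ with the following property. Let $M$ be an $n\times n$ matrix polynomial of degree $d\ge1$ with nonsingular leading coefficient. Run Algorithm~\ref{alg} with $0<h\le h_0$ and a positive $R\ge C\rho$.
\begin{enumerate}
\item[(i)] With probability at least $1-Cn^2h$, we have $\theta_k\to0$ and $\mu_k$ converges to an eigenvalue.
\item[(ii)] If all eigenvalues are semisimple, then for every set $S$ of eigenvalues
\[
\Bigl|\PP\bigl(\lim\mu_k\in S\bigr)-\frac{m(S)}{nd}\Bigr|\le C\Bigl(n^2h+\frac\rho R\,\frac{m(S)}{nd}\Bigr).
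\]
\item[(iii)] If all eigenvalues are semisimple and $\kappa=\frac1{nd}\sum_\lambda m(\lambda)\|\Pi_\lambda\|$, then for $0<\varepsilon\le R$ and $K\ge1$
\[
\PP(K_\varepsilon\ge K)\le C\Bigl(n^2h+\frac{nd\,\kappa^2\log(4R/\varepsilon)}{hK}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=\rho/R$. We may assume that $h$ and $\eta$ are small, and we have $N=Cn^2d$.

\emph{Step 1: breakdown has probability zero.} A step can break down only if its segment contains some $b\in\Lambda$, that is, if $(b-\mu)/\Delta\in[0,1]$. On each component this meromorphic function takes the value $d/h>1$ over $\infty$, so the condition defines a null set. Also $\mu+\Delta\sim(1-h/d)\mu$ is nonconstant on each component. Hence preimages of null sets under $T$ are null, and almost every orbit in $\Sigma$ is defined forever.

\emph{Step 2: $\alpha$ is nearly a multiple of the starting distribution.} Over $|\mu|\ge R/2$, Lemma~\ref{lem:inf} gives
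\[
\Delta=-(h/d)\,\mu\,e^{u},\qquad u\text{ holomorphic},\quad u=O(\eta).
\]
So a step decreases $|\mu|$ there. A step from a point of $G$ has flat length at most $2$, whereas crossing $R/2\le|\mu|\le R$ takes flat length at least $d\log2/(2h)$. It follows that $g\circ T\ge g$ on $G$, so $\alpha\ge0$. Moreover $g\circ T=0$ over $|\mu|>3R$. Taylor's formula and $|\Delta|^2d\Ar=d^2\mu$ give
\begin{equation}\label{eq:taylor}
\int|g\circ T-g-\partial_\Delta g|\,d\nu\le CR^{-2}\int_{|\mu|\le3R}|\Delta|^2\,d\Ar\le Cn .
\end{equation}

Let $p$ lie over the starting annulus, with $r(p)\ge200$. For $|w|\le4$ the point $E_p(w)$ stays over $|\mu|>R/2$. By \eqref{eq:phi} and Cauchy's estimate, $s=\Delta/\mu+du/dw=O(h+\eta)$ on $|w|\le3$. Hence $\chi(p)=1$ and $\psi(p)=1+O(h+\eta)$. The remaining points over the annulus have area $O(N)$, and $0\le\partial_\Delta g\le C$. Combining \eqref{eq:taylor}, \eqref{eq:start} and Lemma~\ref{lem:inf}, we get for every measurable $B$
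\begin{equation}\label{eq:compare}
\alpha(B)=\frac{2\pi nd}h\,(1+O(\eta))\,\PP(B)+O(n^2d).
\end{equation}
All eigenvalues lie in $|z|<R$. So \eqref{eq:compare} and Corollary~\ref{cor:balance} prove (ii).

\emph{Step 3: counting steps.} Here the eigenvalues are arbitrary. For an integer $H$, define almost everywhere
\[
V(p)=\min\bigl(K,\ \#\{0\le k<H:\ |\theta(T^kp)|>\varepsilon\}\bigr).
\]
Then $V\le V\circ T+\one_{\{|\theta|>\varepsilon\}}$. Near a pole $q$ of $\omega$ with $\mu(q)$ finite, the quotient $\theta/(\mu-\mu(q))$ is bounded. An orbit starting close enough to $q$ therefore stays near $q$, with $|\theta|\le\varepsilon$, for $H$ steps. So $V=0$ almost everywhere near $q$, and Proposition~\ref{prop:inv} applies to $F=gV$. We have
\[
F\circ T-F\ge(g\circ T-g)V-(g\circ T)\one_{\{|\theta|>\varepsilon\}},
\]
and consequently
\[
K\alpha\{V=K\}\le\int V\,d\alpha\le Ch^{-2}I_\varepsilon+CKn^3d,\qquad
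I_\varepsilon:=\int_{|\mu|\le3R}\ \sum_{|\theta|>\varepsilon}\frac{d^2\mu}{|\theta|^{2}} .
\]
The sum runs over the branches, and $I_\varepsilon\le9\pi nR^2/\varepsilon^2$. Letting $H\to\infty$ and using \eqref{eq:compare} gives
\begin{equation}\label{eq:count}
\PP(K_\varepsilon\ge K)\le C\Bigl(n^2h+\frac{I_\varepsilon}{nd\,hK}\Bigr).
\end{equation}

\emph{Step 4: proof of (i).} Let $K\to\infty$ in \eqref{eq:count}. The events $\{K_\varepsilon=\infty\}$ increase as $\varepsilon\downarrow0$, so $\PP(\theta_k\not\to0)\le Cn^2h$. The matrix $Y$ is bounded outside any neighborhood of the eigenvalues. If $\theta_k\to0$, then $\mu_k$ approaches this finite set with steps tending to zero, and so converges to one eigenvalue.

\emph{Step 5: proof of (iii).} The rational function $Y$ has simple poles and vanishes at infinity. Hence $Y(\mu)=\sum_\lambda\Pi_\lambda/(\mu-\lambda)$, an expansion without remainder like that of $M^{-1}$ in \cite{JKM}. The inequalities of Schur and Cauchy--Schwarz give
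\[
\sum|\theta|^{-2}\le\|Y(\mu)\|_F^2\le\Bigl(\sum_\lambda\|\Pi_\lambda\|_F\Bigr)\sum_\lambda\frac{\|\Pi_\lambda\|_F}{|\mu-\lambda|^2}.
\]
We use this outside the discs $|\mu-\lambda|<\varepsilon$. Inside them the integrand of $I_\varepsilon$ is at most $n/\varepsilon^2$. Since $\sum_\lambda\|\Pi_\lambda\|_F\le nd\kappa$, we obtain
\[
I_\varepsilon\le2\pi(nd\kappa)^2\log(4R/\varepsilon)+\pi n^2d .
\]
As $\kappa\ge1$, inserting this in \eqref{eq:count} proves (iii).
\end{proof}

\begin{corollary}[Finding all eigenvalues]
There is an absolute $C$ such that the following holds in case (P) with semisimple eigenvalues. Let $h\le1/(Cn^3d)$, $R\ge C\rho$ and $j>0$. With probability at least $1-e^{-j}$, every eigenvalue is the limit of one of $\lceil2nd(\log(nd)+j)\rceil$ independent runs of Algorithm~\ref{alg}.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:poly}(ii), one run finds a given eigenvalue with probability at least $1/(2nd)$. Take a union bound.
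\end{proof}

\begin{remark}[Failure cannot be excluded for all starts]
For $n=1$ and fixed $h$, the iteration is a rational map that depends rationally on the coefficients. By McMullen's theorem \cite{McM}, no such algorithm is generally convergent for $d\ge4$. Theorem~\ref{thm:poly} bounds the size of the failure set, as seen from far away, uniformly over all polynomials.
\end{remark}

\subsection{General holomorphic problems}\label{sec:holo}

Summing $-\re(\mu/\theta)$ over all branches gives $\re\operatorname{tr}(\mu Y)$. If the starting annulus contains no eigenvalue, the argument principle therefore says that $n\,\EE[-\re(\mu_0/\theta_0)]$ is the number of enclosed eigenvalues. The next theorem shows that, up to $O(h)$, each eigenvalue receives its contribution from its own basin.

\begin{theorem}[An argument principle for basins]\label{thm:holo}
In case (H), suppose that the eigenvalues in $|z|\le2$ are semisimple. Run Algorithm~\ref{alg} with $R=1$ and $0<h\le h_0$. Then every eigenvalue $\lambda$ with $|\lambda|<1$ satisfies
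\begin{equation}\label{eq:argument}
\Bigl|\,n\,\EE\Bigl[-\re\frac{\mu_0}{\theta_0}\;\one_{\{\mu_k\to\lambda\}}\Bigr]-m(\lambda)\Bigr|\le C_fh,
\end{equation}
where $C_f$ depends on $n$ and the functions $f_j$, but not on the matrices $A_j$. If the spectral radius of $\mu Y(\mu)$ is at most $L$ on $1\le|\mu|\le2$, then
\[
\PP(\mu_k\to\lambda)\ge\frac{m(\lambda)-C_fh}{nL}.
\]
\end{theorem}
\begin{proof}
Since $X$ lies over $|\mu|<4$, the left side of \eqref{eq:taylor} is again at most $Cn$. Almost everywhere on $X$,
\[
\bigl|\chi|\psi|^2-1\bigr|\le C(|s|+1/r),
\]
where $\chi|\psi|^2$ is read as $0$ outside $G$. Indeed, where $\chi=1$ this follows from \eqref{eq:psi} and \eqref{eq:schottky}, and elsewhere $|s|+1/r\ge\delta/4$. Together with \eqref{eq:pointwise} and $|\partial_\Delta g|\le C|\Delta|$, this gives for $B=B_{\{\lambda\}}$
\[
\Bigl|\alpha(B)-\int_B\partial_\Delta g\,d\Ar\Bigr|\le Cn+C_f\int_{1\le|\mu|\le2}\frac{d^2\mu}{\ell(\mu)}\le C_f .
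\]
Now \eqref{eq:argument} follows from \eqref{eq:start} and Corollary~\ref{cor:balance}, because $N=C_f$ and $m(\lambda)\le n$. For the last claim use $|\mu_0/\theta_0|\le L$.
\end{proof}

\begin{remark}[Delay eigenvalue problems]
Let $M(z)=-zI+A_0+\sum_jA_je^{-\tau_jz}$, with semisimple eigenvalues. By \eqref{eq:argument}, there is one damping factor, depending only on $n$ and the delays, for which every eigenvalue in the open unit disc is reached with positive probability, whatever the matrices are. The constant $C_f$ comes from a compactness argument and is not explicit.
\end{remark}

\section{The role of the selection rule}\label{sec:rule}

Following an eigenvalue along a segment may take more than one linear problem. The \emph{nearest rule} takes exactly one: it lets $\theta_{k+1}$ be the correction at $\mu_{k+1}$ that is closest to $\theta_k$. We show that it suffices if $h$ may depend on the problem. We also treat arbitrary starting points.

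\begin{theorem}[The nearest rule]\label{thm:nearest}
Use either the nearest rule or continuation.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{thm:holo}, including the bound $L$,
\[
\liminf_{h\to0}\PP(\mu_k\to\lambda)\ge m(\lambda)/(nL).
\]
\item[(ii)] In case (P) with semisimple eigenvalues, use the update $\mu_{k+1}=\mu_k+he^{i\beta}\theta_k$. For all but countably many $\beta\in(-\pi/2,\pi/2)$, there are finitely many curves in $\Sigma$ with the following property. From every start $(\mu_0,\theta_0)$ outside them with $\mu_0\notin\Lambda$, the iteration converges to an eigenvalue for all sufficiently small $h>0$. The threshold depends on $M$, $\beta$ and the start.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\beta=0$ in (i). Suppose that the trajectory of $\dot\mu=e^{i\beta}\theta$ from $p$ tends to a sink over $\lambda$ without passing over $\Lambda$. On any compact part of it, distinct branches are uniformly separated. For small $h$ both rules therefore give Euler's method along this part, and the iterates enter $U_\lambda(\varepsilon)$. By Lemma~\ref{lem:sink}, both rules then keep choosing one of the small corrections. For small $\varepsilon$ and $h$, each step multiplies $|\mu-\lambda|$ by at most $1-\frac h2\cos\beta$. So $\mu_k\to\lambda$ for all small $h$.

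(i) Let $B$ be the set of such points $p$. Only countably many trajectories pass over $\Lambda$, so $B$ is invariant under the flow up to a null set. The flow preserves $|\theta|^{-2}d^2\mu$. Hence
\[
\int_B\partial_\theta F\,|\theta|^{-2}\,d^2\mu=0
\]
for every $C^1$ function $F$ on $\Sigma$ with compact support away from the poles of $\omega$. The function need not vanish near sinks over other eigenvalues, since $B$ avoids them. Take $F=g-g_\varepsilon$, where $g_\varepsilon$ is supported in the closure of $U_\lambda(\varepsilon)$, is a fixed function of $|\mu-\lambda|/\varepsilon$ there, and equals $1$ near the sinks. By Lemma~\ref{lem:sink}, the contribution of $g_\varepsilon$ tends to $2\pi m(\lambda)$ as $\varepsilon\to0$. By \eqref{eq:start},
\[
m(\lambda)=n\,\EE[-\re(\mu_0/\theta_0)\one_B]\le nL\,\PP(B).
\]
Fatou's lemma finishes the proof of (i).

(ii) The trajectories are the horizontal lines of $e^{-i\beta}d\mu/\theta$. The integrals of $d\mu/\theta$ along paths between its zeros form a countable set. So for all but countably many $\beta$, no trajectory joins two zeros, equal or distinct.

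We use the structure theorem for trajectories \cite[Sections~9--11]{Strebel}. It states that if a meromorphic differential on a compact connected surface has a pole and no trajectory joining zeros, then every half-trajectory tends to a zero or a pole, unless the surface is a sphere foliated by closed trajectories. Since $\cos\beta>0$, Lemma~\ref{lem:inf} shows that the poles over $\infty$ repel. This excludes the exception, and it excludes these poles as forward limits.

Thus every trajectory tends to a sink or reaches a zero of $\omega$. The zeros lie over the finite set $\Lambda$, and only finitely many trajectories reach a point over $\Lambda$ in finite time. These are the exceptional curves.
\end{proof}

\begin{remark}[Failure of the smallest correction]
The usual implementation takes the correction of smallest modulus. For this rule Theorem~\ref{thm:nearest}(ii) is false. Let $\xi=e^{2\pi i/3}$, $f(z)=z^2-2z+4$ and
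\[
M(z)=\operatorname{diag}\bigl(f(z),f(\xi z),f(\xi^2z)\bigr).
\]
The eigenvalues are semisimple and have modulus $2$. Near $0$ the three corrections satisfy
\[
\theta^{(j)}=2\xi^{-j}+\mu+O(|\mu|^2),\qquad|\theta^{(j)}|=2+\re(\xi^j\mu)+O(|\mu|^2).
\]
The smallest one therefore has $\re(\xi^j\mu)\le-|\mu|/2+O(|\mu|^2)$. So there is $r_0\in(0,1)$ such that, for $|\mu|\le r_0$ and $|\beta|\le1/10$,
\[
|\mu+he^{i\beta}\theta^{(j)}|^2\le|\mu|^2-h|\mu|+5h^2 .
\]
The modulus does not increase if $|\mu|\ge5h$, and otherwise the new modulus is at most $8h$. For every $h\le r_0/8$, the iteration is trapped in the disc $|\mu|\le r_0$, which contains no eigenvalue.
\end{remark}

\section{Conclusions}

With continuation, the damped method of successive linear problems is Euler's method for an area-preserving flow on the spectral curve of $M^{-1}M'$. By Keldysh's theorem, every semisimple eigenvalue absorbs the same flux per unit of multiplicity, regardless of its conditioning and of its neighbors. The discrete iteration inherits this balance with an error that is uniform in the coefficient matrices. For matrix polynomials with nonsingular leading coefficient, this gives convergence with high probability from distant starts and, for semisimple eigenvalues, equidistribution. For holomorphic problems with semisimple eigenvalues, it gives an argument principle for the basins.

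The results do not cover the undamped method. The uniform bounds require continuation, whose cost per step we have not estimated. For the nearest rule our threshold for $h$ depends on the problem. We also do not know whether the factor $n^2$ in Theorem~\ref{thm:poly} is necessary. Removing it would give one damping factor for matrix polynomials of all sizes and degrees.

\begin{thebibliography}{99}
\bibitem{Beyn} W.-J. Beyn, An integral method for solving nonlinear eigenvalue problems, \emph{Linear Algebra Appl.} 436 (2012), 3839--3863.
\bibitem{BLS} B. Bollob\'as, M. Lackmann and D. Schleicher, A small probabilistic universal set of starting points for finding roots of complex polynomials by Newton's method, \emph{Math. Comp.} 82 (2013), 443--457.
\bibitem{CLS} M. T. Chu, T. Y. Li and T. Sauer, Homotopy method for general $\lambda$-matrix problems, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 528--536.
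\bibitem{EK} C. Effenberger and D. Kressner, On the residual inverse iteration for nonlinear eigenvalue problems admitting a Rayleigh functional, technical report, EPF Lausanne, 2014.
\bibitem{FS} M. Flexor and P. Sentenac, Algorithmes de Newton g\'en\'eralis\'es, \emph{C. R. Acad. Sci. Paris S\'er. I} 308 (1989), 445--448.
\bibitem{GT} S. G\"uttel and F. Tisseur, The nonlinear eigenvalue problem, \emph{Acta Numer.} 26 (2017), 1--94.
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.
\bibitem{Hitchin} N. Hitchin, Stable bundles and integrable systems, \emph{Duke Math. J.} 54 (1987), 91--114.
\bibitem{HSS} J. Hubbard, D. Schleicher and S. Sutherland, How to find all roots of complex polynomials by Newton's method, \emph{Invent. Math.} 146 (2001), 1--33.
\bibitem{Jar} E. Jarlebring, Convergence factors of Newton methods for nonlinear eigenvalue problems, \emph{Linear Algebra Appl.} 436 (2012), 3943--3953.
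\bibitem{JKM} E. Jarlebring, A. Koskela and G. Mele, Disguised and new quasi-Newton methods for nonlinear eigenvalue problems, \emph{Numer. Algorithms} 79 (2018), 311--335.
\bibitem{KLRSS} D. Kressner, Y. Liu, J. E. Roman, M. Shao and N. Shao, Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems, arXiv:2606.13357, 2026.
\bibitem{McM} C. McMullen, Families of rational maps and iterative root-finding algorithms, \emph{Ann. of Math.} 125 (1987), 467--493.
\bibitem{Meier} H.-G. Meier, The relaxed Newton-iteration for rational functions: the limiting case, \emph{Complex Variables Theory Appl.} 16 (1991), 239--260.
\bibitem{Ruhe} A. Ruhe, Algorithms for the nonlinear eigenvalue problem, \emph{SIAM J. Numer. Anal.} 10 (1973), 674--689.
\bibitem{Smale} S. Smale, The fundamental theorem of algebra and complexity theory, \emph{Bull. Amer. Math. Soc.} 4 (1981), 1--36.
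\bibitem{Strebel} K. Strebel, \emph{Quadratic Differentials}, Springer, 1984.
\bibitem{SX} D. B. Szyld and F. Xue, Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms, \emph{Numer. Math.} 129 (2015), 353--381.
\bibitem{Voss} H. Voss, Nonlinear eigenvalue problems, in \emph{Handbook of Linear Algebra}, 2nd ed., L. Hogben, ed., CRC Press, 2014.
\end{thebibliography}

\end{document}
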